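# Implicit Follow the Perturbed Leader: Optimal Parallel Rates for Nonconvex-Nonconcave Minimax Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many parallel rounds of calls to a perturbed best response oracle are needed to find an $\epsilon$-approximate mixed equilibrium of a nonconvex-nonconcave game in dimension $d$. For smooth games, the optimistic algorithm of Suggala and Netrapalli uses $\tilde O(d^2\epsilon^{-1})$ rounds and $\tilde O(d^4\epsilon^{-2})$ calls. We give an algorithm that uses $\tilde O(d^2\epsilon^{-2/3})$ rounds and $\tilde O(d^3\epsilon^{-2})$ calls, and needs the payoff only to be Lipschitz. The error after $T$ rounds thus improves from $T^{-1}$ to $T^{-3/2}$. Our perturbations are linear in the binary digits of the action, rather than in the action itself. We also prove two lower bounds, both for smooth games and for randomized algorithms with polynomially many queries per round. No choice of perturbations gives a rate better than $T^{-3/2}$, and perturbations that are linear in the action give no rate better than $T^{-1}$. So our exponent is optimal, and the change of perturbation is necessary.

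## 1 Introduction

We consider the game $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ with no convexity or concavity assumption on $f$. Even the problem of a single player is then hard. A common approach assumes an oracle that computes a perturbed best response to a mixed strategy of the opponent. Follow the Perturbed Leader (FTPL) turns such an oracle into an algorithm for mixed equilibria [2, 3, 4]. Each call is a global optimization problem, so it matters how many calls must be made one after another.

Suggala and Netrapalli [1] showed that for smooth games, an optimistic version of FTPL can arrange its roughly $\epsilon^{-2}$ calls in roughly $\epsilon^{-1}$ rounds. To our knowledge, this is the best known dependence on $\epsilon$ with polynomial dependence on the dimension. We improve it and determine the optimal exponent. The table suppresses logarithms and the scale of the game.

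| | Payoff | Perturbations | Rounds | Oracle calls |
|---|---|---|---|---|
| [1, Theorem 5.2] | Lipschitz, smooth | linear | $d^2\epsilon^{-1}$ | $d^4\epsilon^{-2}$ |
| Theorem 5.1 | Lipschitz | linear in the digits | $d^2\epsilon^{-2/3}$ | $d^3\epsilon^{-2}$ |
| Theorem 5.2(a) | Lipschitz, smooth | arbitrary | $\Omega(\epsilon^{-2/3})$ | any polynomial |
| Theorem 5.2(b) | Lipschitz, smooth | linear | $\Omega(\epsilon^{-1})$ | any polynomial |

Our algorithm takes long implicit (proximal) steps. Their length is chosen by a rule that Karmarkar, O'Carroll and Sidford [8] developed for explicit matrix games. The difficulty is that an implicit step is an equilibrium problem over exponentially many actions, while the oracle returns one action at a time.

We resolve this by using the perturbation to make distributions sparse. A randomly perturbed Gibbs distribution concentrates on a few actions, and the oracle can list them in logarithmically many rounds. The implicit step then becomes a small explicit game on these lists. A stability argument shows that solving it for one batch of perturbations makes progress on average over all perturbations.

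## 2 Preliminaries and Background Material

**Minimax Games.** Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be compact, with $\ell_1$ diameter at most $D$, and let each lie in a known cube of side $D$. Let $f$ be $G$-Lipschitz in each argument with respect to $\|\cdot\|_1$. We write $f(x,\nu)=\int f(x,y)\,d\nu(y)$, and similarly in the first argument. The error of a pair of mixed strategies is
$$\operatorname{gap}(P,Q)=\max_{y}f(P,y)-\min_x f(x,Q).$$
Our rates depend on a known number $M\le 2GD$ such that
$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le M\qquad\text{for all }x,x',y,y'.\tag{1}$$
The choice $M=2GD$ is always valid. Suppose also that $f$ is $L$-smooth as in [1], so that $\|\nabla_xf(x,y)-\nabla_xf(x,y')\|_\infty\le L\|y-y'\|_1$ for $x$ in the convex hull of $\mathcal X$. Integrating along a segment then shows that $M=\min\{2GD,LD^2\}$ is valid.

**Oracles and Rounds.** An *$x$-call* specifies a finitely supported nonnegative measure $\nu$ on $\mathcal Y$ and an upper semicontinuous perturbation $\sigma:\mathcal X\to\mathbb R$. It returns a minimizer of $f(\cdot,\nu)-\sigma$. A *$y$-call* similarly returns a maximizer of $f(\nu,\cdot)+\sigma$. Ties go to the lexicographically smallest point, although our algorithm works with any deterministic rule.

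A *query* is a call or an evaluation of $f$. A *round* is a set of queries that depend only on the answers from earlier rounds. An algorithm has *width* $W$ if each round has at most $W$ queries and each measure has at most $W$ atoms. As usual in parallel oracle complexity [21], computation between rounds is not counted.

**Perturbed Leaders in Games.** Hazan and Koren [5] showed that unperturbed best responses do not suffice to solve exponentially large games efficiently. With perturbations, sequential methods need a number of calls that is polynomial in the dimension [3, 4], or logarithmic in the number of actions [6]. The framework of [1] allows general perturbation functions, and its rate is $1/T$ for each of them. For linear perturbations, [1, Theorem 5.2] bounds the error after $T$ iterations and $O(T^2)$ calls by
$$O\Big(\frac{d^2D^2(L+1)\log d}{T}+\min\Big\{D^2L,\frac{d^2G^2\log T}{LT}\Big\}\Big).\tag{2}$$
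That paper also treats convex-concave games with a linear optimization oracle. We do not consider that model.

**Matrix Games.** Classical methods solve an explicit matrix game with $\tilde O(\epsilon^{-1})$ matrix-vector products [7]. Karmarkar, O'Carroll and Sidford [8, 9] reduced this to $\tilde O(\epsilon^{-2/3})$, using an outer loop related to ball acceleration [12]. We borrow two of their ideas. One is to choose the proximal step by bisection, so that its length times its movement is a constant. The other is that the result of such a step can be predicted up to constant factors. Their algorithms operate on vectors with one entry per action, which is exponentially expensive here.

Lower bounds with exponent $2/3$ are known for sequential matrix-vector products [10, 11]. They do not apply to our model, because their matrices have polynomial size and can be read in one round. Our symmetrization and exponential potential follow Grigoriadis and Khachiyan [13].

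**Isolation and Stability.** Random linear perturbations leave few near-optimal solutions in binary optimization [15, 16, 17]. We prove a version of this fact that also controls the depth of Lawler's enumeration [14]. We also use algorithmic stability [18], which has been applied to minibatch proximal steps [19] and to empirical saddle points [20].

**Notation.** On a finite set, $\operatorname{osc}(w)=\max w-\min w$, $\langle p,w\rangle=\sum_zp(z)w(z)$, and $\operatorname{TV}(p,q)=\frac12\|p-q\|_1$. We use the bound $|\langle p-q,w\rangle|\le\operatorname{TV}(p,q)\operatorname{osc}(w)$ and Pinsker's inequality $\operatorname{KL}\ge2\operatorname{TV}^2$. The distribution $p$ conditioned on a set $\mathcal L$ is $p|_{\mathcal L}$. Bold letters denote $m$-tuples of distributions, and
$$\operatorname{dist}(\mathbf p,\mathbf q)=\frac1m\sum_{j=1}^m\operatorname{TV}(p_j,q_j).$$

## 3 Perturbation as Sparsification

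In this section and the next, the action set is a nonempty $\mathcal Z\subseteq\{0,1\}^k$. For a loss $w:\mathcal Z\to\mathbb R$ and $\sigma\in\mathbb R^k$, define
$$\psi_\sigma(w)=\log\sum_{z\in\mathcal Z}e^{\langle\sigma,z\rangle-w(z)},\qquad \pi_\sigma(w)(z)=e^{\langle\sigma,z\rangle-w(z)-\psi_\sigma(w)}.$$
A *binary oracle* takes $(w,\theta)$ and returns a point of $\mathcal Z$ that minimizes $w(z)-\langle\theta,z\rangle$ up to additive error $1$. Fix an integer $r\ge2$ and put
$$s=4k(r+4),\qquad \tau=e^{-r/4}.$$

> **Algorithm 1: $\mathrm{List}(w,\sigma)$**
>
> 1. Let $h=w-\langle\sigma,\cdot\rangle$. Call the binary oracle on $(w,\sigma)$ to get $z^0$. Start a tree with root $(z^0,0)$.
> 2. Grow the tree one level at a time. For all nodes $(z,i)$ of the current level and all $i<i'\le k$, in parallel:
>    - Let $b=(z_1,\dots,z_{i'-1},1-z_{i'})$.
>    - Let $\theta_l=\sigma_l+(r+2)(2b_l-1)$ for $l\le i'$, and $\theta_l=\sigma_l$ for $l>i'$. Call the binary oracle on $(w,\theta)$ to get $z'$.
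>    - If $z'$ begins with $b$ and $h(z')\le h(z^0)+r+1$, attach $(z',i')$ as a child of $(z,i)$.
> 3. Return the set $\mathcal L$ of points in the tree.

**Proposition 3.1.** *Fix a loss $w_0$ and let $\sigma$ be uniform on $[0,s]^k$. There are a random variable $U\ge0$ with $\mathbb EU\le e$ and an event $\mathcal E$ of probability at least $1-42\tau$, both determined by $(w_0,\sigma)$, such that the following holds simultaneously for all $w$ with $\operatorname{osc}(w-w_0)\le2$. The procedure $\mathrm{List}(w,\sigma)$ makes at most $2kU$ calls. On $\mathcal E$, it uses $O(r)$ rounds and its output satisfies $\pi_\sigma(w)(\mathcal L)\ge1-\tau$.*

The proof is in Appendix A. We need the uniformity in $w$ because some of our losses depend weakly on $\sigma$.

## 4 Implicit FTPL

Consider a symmetric game $F:\mathcal Z\times\mathcal Z\to\mathbb R$, and write $F\mu(z)=\sum_{z'}F(z,z')\mu(z')$. For a tuple, $F\mathbf q$ means $F(\frac1m\sum_jq_j)$. We assume that, for some $H\ge1$ and all distributions $\mu,\mu'$,
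$$F(z,z')=-F(z',z),\qquad |F|\le H,\qquad \operatorname{osc}(F\mu-F\mu')\le\operatorname{TV}(\mu,\mu').\tag{3}$$
The error of $\mu$ is $\operatorname{gap}_F(\mu)=-\min_zF\mu(z)$. It is nonnegative because $\langle\mu,F\mu\rangle=0$. Our potential is $\Psi(u)=\mathbb E\,\psi_\sigma(u)$, with $\sigma$ uniform on $[0,s]^k$. It satisfies
$$\Psi(u)\ge-\min u,\qquad \Psi(0)\le B:=k(s+1).\tag{4}$$

### 4.1 The Implicit Step

Fix a cumulative loss $u$, an integer $\bar a\ge2$, and a step length $a\in[0,\bar a]$. Draw $\sigma_1,\dots,\sigma_m$ independently and uniformly from $[0,s]^k$. Define $\mathbf p$ and $\mathbf q$ by
$$p_j=\pi_{\sigma_j}(u),\qquad q_j=\pi_{\sigma_j}(u+aF\mathbf q).\tag{5}$$
Thus $\mathbf q$ is an optimistic update whose guess of the next loss is exactly right. Its *movement* is $V=\operatorname{dist}(\mathbf q,\mathbf p)$, and we put $v(a)=\mathbb EV$.

**Proposition 4.1.** *The system (5) has a unique solution. Moreover:*

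*(a)* $\mathbb E\,\Psi(u+aF\mathbf q)\le\Psi(u)-2v(a)^2+\bar a^2/m$.

*(b)* $\mathbb P(|V-v(a)|>1/\bar a)\le2\exp(-2m/\bar a^4)$.

*(c)* $|v(a)-v(a')|\le H|a-a'|/2$.

The proof is in Appendix B.1. The proposition suggests choosing $a$ so that $a\,v(a)$ is a constant. The step then lowers the potential by about $a^{-2}$, so few steps can be short. At the same time, $u+aF\mathbf q$ stays within constant oscillation of $u+aF\mathbf p$. Lists built for the latter loss therefore contain almost all the mass of $\mathbf q$.

### 4.2 The Algorithm

For a sufficiently large absolute constant $c_0$, set
$$r=\lceil c_0\log(kH\bar a)\rceil,\qquad m=r\bar a^4,\qquad N=B\bar a^2,\qquad J=\lceil\log_2(2H\bar a^2)\rceil.$$

> **Algorithm 2: $\mathrm{Step}(u,a)$**
>
> 1. Draw a fresh batch $\sigma_1,\dots,\sigma_m$.
> 2. For all $j$ in parallel, let $\hat p_j$ be $\pi_{\sigma_j}(u)$ conditioned on $\mathrm{List}(u,\sigma_j)$.
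> 3. Let $w=u+aF\hat{\mathbf p}$. For all $j$ in parallel, let $\mathcal L_j=\mathrm{List}(w,\sigma_j)$.
> 4. Solve $\hat q_j=\pi_{\sigma_j}(u+aF\hat{\mathbf q})|_{\mathcal L_j}$ for $j=1,\dots,m$.
> 5. Return $\mu=\frac1m\sum_j\hat q_j$ and $\hat V=\operatorname{dist}(\hat{\mathbf q},\hat{\mathbf p})$.

> **Algorithm 3: Implicit FTPL**
>
> 1. Set $u_0=0$. For $t=1,\dots,N$:
>    - Set $a_-=0$ and $a_+=\bar a$.
>    - Repeat $J$ times: run $\mathrm{Step}(u_{t-1},a)$ with $a=(a_-+a_+)/2$. If $a\hat V\le4$, set $a_-=a$. Otherwise set $a_+=a$.
>    - Set $a_t=a_-$. Run $\mathrm{Step}(u_{t-1},a_t)$ once more, and call its distribution $\mu_t$.
>    - Set $u_t=u_{t-1}+a_tF\mu_t$.
> 2. Return $\bar\mu=\sum_ta_t\mu_t/\sum_ta_t$, or fail if the denominator is zero.

Line 4 of Algorithm 2 makes no oracle calls. After one round of evaluations on the listed points, it is an explicit entropy-regularized game of polynomial size.

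**Theorem 4.2.** *Suppose (3) holds, and a binary oracle is available for all losses $F\nu$ with $\nu\ge0$ of total mass at most $B\bar a^3$. With probability at least $5/8$, Algorithm 3 uses $O(NJr)$ rounds and $O(NJmk)$ calls, and*
$$\operatorname{gap}_F(\bar\mu)\le56/\bar a^3.$$

The proof is in Appendix B.2.

## 5 Minimax Games

We return to the game $f$. Split each side of the cube containing $\mathcal X$ into $2^\ell$ equal closed intervals, labelled in binary. This gives closed cells $C_b$ for $b\in\{0,1\}^{d\ell}$. A *digit perturbation* is a function
$$\sigma_\theta(x)=\max\{\langle\theta,b\rangle:x\in C_b\},\qquad\theta\in\mathbb R^{d\ell}.$$
It is a sum of $d$ univariate step functions, and the maximum matters only on cell boundaries. We make the same definitions for $\mathcal Y$. Running Algorithm 3 on pairs of cells gives our main result.

**Theorem 5.1.** *Let $f$ be $G$-Lipschitz and satisfy (1). Let $0<\epsilon\le M$, $0<\delta\le1/2$, and $\Lambda=\log(2+dGD/\epsilon)$. There is an algorithm that uses digit perturbations with $\ell=O(\Lambda)$ and, with probability at least $1-\delta$, returns $(P,Q)$ with $\operatorname{gap}(P,Q)\le\epsilon$. It uses*
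$$O\big(d^2\Lambda^5(M/\epsilon)^{2/3}\big)\ \text{rounds}\qquad\text{and}\qquad O\big(d^3\Lambda^6(M/\epsilon)^2\log(1/\delta)\big)\ \text{oracle calls},$$
*and its number of evaluations of $f$ is polynomial in the bound on the calls. If $\mathcal X,\mathcal Y\subseteq\{0,1\}^d$, the same holds with linear perturbations.*

The proof is in Appendix C. It also shows that the step functions can be replaced by $C^\infty$ functions. For an $L$-smooth game, the error after $T$ rounds is
$$\tilde O\big(LD^2\,(d^2/T)^{3/2}\big),$$
whereas (2) is at least of order $LD^2\,(d^2/T)$.

We next show that the exponent $3/2$ is optimal, and that linear perturbations cannot reach it on general domains. Call a game *standard* if $\mathcal X=\mathcal Y$ is the Euclidean unit ball, $f$ is $C^\infty$, $\|\nabla f\|_2\le1$, and $\|\nabla^2f\|_{\rm op}\le1$. Standard games satisfy the assumptions of [1, Theorem 5.2] with $G=1$, $L=2$ and $D=2\sqrt d$.

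**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Let $T,W\ge1$ and $d\ge C\log(2TW)$. Consider any randomized algorithm with $T$ rounds and width $W$, whose evaluations may also return $\nabla f$.*

*(a) There is a standard game on which its output has gap at least $c\,T^{-3/2}$ with probability at least $3/8$.*

*(b) If all its perturbations are linear, there is a standard game on which its output has gap at least $c\,T^{-1}$ with probability at least $3/4$.*

The proof is in Appendix D. For $W=\operatorname{poly}(d,T)$, the hard games have dimension $O(\log T)$. So part (a) matches Theorem 5.1 up to logarithmic factors. Part (b) shows that the exponent in [1] is the best possible for linear perturbations.

## 6 Conclusion

Up to logarithms and polynomial factors in the dimension, solving a nonconvex-nonconcave game with a perturbed best response oracle takes $\Theta(\epsilon^{-2/3})$ rounds. This holds with or without smoothness, and $\tilde O(\epsilon^{-2})$ calls suffice. For smooth games with linear perturbations, the answer is $\Theta(\epsilon^{-1})$. We do not claim that our powers of $d$ are optimal. Our bounds concern sequential access to the game, and we have not optimized the arithmetic spent on the explicit subgames.

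## A Perturbation as Sparsification: Proof of Proposition 3.1

### A.1 Notation

Let $h_0=w_0-\langle\sigma,\cdot\rangle$ and $g_0=h_0-\min h_0$. A *pattern of order $n$* consists of indices $i_1<\dots<i_n$ and bits $b_1,\dots,b_n$. It defines the sets
$$Z_j=\{z\in\mathcal Z:z_{i_l}=b_l\text{ for }l<j,\ z_{i_j}\ne b_j\}\quad(j\le n),\qquad Z_{n+1}=\{z\in\mathcal Z:z_{i_l}=b_l\text{ for all }l\}.$$
For $t\ge0$, the pattern is *$t$-tight* if each of these sets contains a point with $g_0\le t$. Let $C_n(t)$ be the number of $t$-tight patterns of order $n$. In particular, $C_0(t)=1$.

### A.2 Intermediate Results

**Lemma A.1.** $\mathbb E\,C_n(t)\le(4kt/s)^n/n!$.

*Proof.* Fix a pattern whose sets are all nonempty, and put $\Delta_j=\min_{Z_j}h_0-\min_{Z_{n+1}}h_0$. Tightness implies $|\Delta_j|\le t$ for all $j\le n$.

The coordinates $i_1,\dots,i_{j-1}$ take the same constant values on $Z_j$ and $Z_{n+1}$. So $\Delta_j$ does not depend on $\sigma_{i_1},\dots,\sigma_{i_{j-1}}$. Coordinate $i_j$ is constant on each of the two sets, with different values. So $\Delta_j$ equals $\pm\sigma_{i_j}$ plus a function of the other coordinates of $\sigma$.

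Integrate over $\sigma_{i_1},\sigma_{i_2},\dots,\sigma_{i_n}$ in this order. Each integration removes one condition and contributes a factor of at most $2t/s$. The number of patterns is $2^n\binom kn\le(2k)^n/n!$. ∎

**Lemma A.2.** *Consider a tree of pairs $(z,i)$ whose root has index $0$. Suppose the children of each node $(z,i)$ have distinct indices $i'>i$, and in each child $(z',i')$ the point $z'$ first differs from $z$ at coordinate $i'$. If all points in the tree have $g_0\le t$, then at most $C_n(t)$ nodes have depth $n$.*

*Proof.* Take a path $(z^0,0),(z^1,i_1),\dots,(z^n,i_n)$ and let $b_j=z^n_{i_j}$. The point $z^n$ agrees with $z^j$ on the coordinates up to $i_j$. Hence $z^{j-1}\in Z_j$ for $j\le n$, and $z^n\in Z_{n+1}$. So the pattern is $t$-tight. Different nodes have different index sequences. ∎

**Lemma A.3.** $\mathbb E\,\#\{z:g_0(z)\le t\}\le e^{4kt/s}$.

*Proof.* Build a tree rooted at an exact minimizer of $h_0$. For each node $(z,i)$ and each $i'>i$, take an exact minimizer among the points that first differ from $z$ at $i'$. Attach it if it exists and has $g_0\le t$.

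Every $z^*$ with $g_0(z^*)\le t$ appears in this tree. Indeed, suppose a node $(z,i)$ agrees with $z^*$ up to coordinate $i$, as the root does. If $z\ne z^*$, let $i'>i$ be their first difference. Then the node has a child of index $i'$, and this child agrees with $z^*$ up to coordinate $i'$. The index cannot increase forever, so we reach $z^*$. Now apply Lemmas A.1 and A.2 and sum over $n$. ∎

### A.3 Main Argument

Let $g=h-\min h$, with $h$ as in Algorithm 1. Since $\operatorname{osc}(w-w_0)\le2$, we have $|g-g_0|\le2$.

**Completeness.** Up to a constant, the objective of the call with prefix $b$ is
$$h(z')+(r+2)\,\#\{l\le i':z'_l\ne b_l\}.$$
Suppose some $z^*$ with $g(z^*)\le r$ begins with $b$. Any point that does not begin with $b$ has objective at least $\min h+r+2>h(z^*)+1$. So the answer $z'$ begins with $b$. It satisfies $h(z')\le h(z^*)+1\le h(z^0)+r+1$, and is therefore attached. The induction in Lemma A.3 now shows that $\mathcal L\supseteq\{g\le r\}$.

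**Cost.** Every listed point has $g\le r+2$, and so $g_0\le r+4$. Put $U=\sum_nC_n(r+4)$. Lemma A.1 gives $\mathbb E\,C_n(r+4)\le1/n!$, so $\mathbb EU\le e$. By Lemma A.2, the number of calls is at most $1+kU\le2kU$. The depth is less than $r$ whenever $C_r(r+4)=0$. This fails with probability at most $1/r!\le\tau$.

**Missing mass.** We have
$$\pi_\sigma(w)(\mathcal Z\setminus\mathcal L)\le\sum_{g(z)>r}e^{-g(z)}\le e^2\sum_{g_0(z)>r-2}e^{-g_0(z)}\le e^2\int_{r-2}^\infty e^{-t}\,\#\{g_0\le t\}\,dt.$$
The right side does not depend on $w$. By Lemma A.3 and $4k/s\le1/2$, its mean is at most $2e^3e^{-r/2}\le41\tau^2$. So it exceeds $\tau$ with probability at most $41\tau$. Let $\mathcal E$ be the event that it is at most $\tau$ and that $C_r(r+4)=0$. ∎

## B Implicit FTPL

### B.1 Proof of Proposition 4.1

Let $q=\pi_\sigma(w)|_{\mathcal L}$ and $q'=\pi_\sigma(w')|_{\mathcal L}$. Pinsker's inequality gives
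$$4\operatorname{TV}(q,q')^2\le\operatorname{KL}(q\|q')+\operatorname{KL}(q'\|q)=-\langle q-q',w-w'\rangle.\tag{6}$$

**Lemma B.1.** *Fix a batch and nonempty sets $\mathcal L_1,\dots,\mathcal L_m\subseteq\mathcal Z$. Let $\Gamma(w)=(\pi_{\sigma_j}(w)|_{\mathcal L_j})_{j\le m}$. The equation $\mathbf q=\Gamma(u+aF\mathbf q)$ has a unique solution. If $\mathbf q'=\Gamma(u+aF\mathbf q'+\xi)$ for some function $\xi$, then $\operatorname{dist}(\mathbf q,\mathbf q')\le\operatorname{osc}(\xi)/4$.*

*Proof.* A solution exists by Brouwer's theorem. Let $\zeta=\frac1m\sum_j(q_j-q_j')$. Average (6) over $j$, and use Jensen's inequality and $\langle\zeta,F\zeta\rangle=0$. This gives
$$4\operatorname{dist}(\mathbf q,\mathbf q')^2\le-a\langle\zeta,F\zeta\rangle+\langle\zeta,\xi\rangle\le\operatorname{dist}(\mathbf q,\mathbf q')\operatorname{osc}(\xi).$$
The case $\xi=0$ gives uniqueness. ∎

So both (5) and line 4 of Algorithm 2 have unique solutions.

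**Part (c).** Let $\mathbf q'$ solve (5) with step length $a'$ and the same batch. Apply the lemma with $\xi=(a'-a)F\mathbf q'$, whose oscillation is at most $2H|a-a'|$. Then use the triangle inequality and take expectations.

**Part (b).** Replace $\sigma_1$ by $\sigma_1'$, and now let $\mathbf q'$ be the solution for the new batch. Put
$$\zeta_1=\frac{q_1-q_1'}m,\qquad\zeta_2=\frac1m\sum_{j\ge2}(q_j-q_j'),\qquad\kappa=\frac1m\sum_{j\ge2}\operatorname{TV}(q_j,q_j').$$
Summing (6) over $j\ge2$ and using (3) gives
$$4\kappa^2\le-a\langle\zeta_2,F(\zeta_1+\zeta_2)\rangle=-a\langle\zeta_2,F\zeta_1\rangle\le a\kappa/m.$$
Therefore
$$\operatorname{dist}(\mathbf q,\mathbf q')\le\kappa+1/m\le(a/4+1)/m\le\bar a/m.\tag{7}$$
The distributions $p_j$ with $j\ge2$ are unchanged, so $V$ also changes by at most $\kappa+1/m\le\bar a/m$. The same holds for every index. McDiarmid's inequality gives (b).

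**Part (a).** Let $u^+=u+aF\mathbf q$. From the definition of $\pi_\sigma$,
$$\psi_{\sigma_j}(u^+)-\psi_{\sigma_j}(u)=-a\langle q_j,F\mathbf q\rangle-\operatorname{KL}(q_j\|p_j).$$
Average over $j$. The first term on the right averages to zero by skew-symmetry, and the second to at most $-2V^2$. By uniqueness, $u^+$ is a symmetric function of the batch. Hence
$$\mathbb E\,\psi_{\sigma_1}(u^+)\le\Psi(u)-2v(a)^2.$$

Now let $\sigma_1'$ be an independent copy of $\sigma_1$, and let $u'=u+aF\mathbf q'$. Then $u'$ has the same law as $u^+$ and is independent of $\sigma_1$. So $\mathbb E\,\Psi(u^+)=\mathbb E\,\psi_{\sigma_1}(u')$. For a fixed $z_0\in\mathcal Z$,
$$\psi_{\sigma_1}(u')-\psi_{\sigma_1}(u^+)\le\max(u^+-u')\le(u^+-u')(z_0)+\operatorname{osc}(u^+-u').$$
The first term has mean zero. The second is at most $\bar a^2/m$ by (3) and (7). ∎

### B.2 Proof of Theorem 4.2

The quantities $m,N,J$ are at most polynomial in $k,H,\bar a,r$, while $\tau=e^{-r/4}$. So for large enough $c_0$,
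$$10^5\,H\,m\,N\,(J+1)\,\bar a^3\,\tau\le1.\tag{8}$$

#### B.2.1 Intermediate Results

For a run of $\mathrm{Step}(u,a)$, let $\mathbf p,\mathbf q,V$ be the exact quantities of Section 4.1 for the same batch.

**Lemma B.2.** *Fix $u$ and $a\in[0,\bar a]$. There is a random variable $U'\ge0$ with $\mathbb EU'\le2em$ such that, with probability at least $1-85m\tau$, the run is* good *in the following sense.*

*(i) It uses $O(r)$ rounds and at most $2kU'$ calls.*

*(ii) $|V-v(a)|\le1/\bar a$.*

*(iii) If $a\min\{V,\hat V\}\le7$, then $\operatorname{dist}(\mathbf q,\hat{\mathbf q})$ and $|V-\hat V|$ are both at most $e^9\bar a\tau\le1/\bar a$.*

*Proof.* Let $\mathbf p^{(j)}$ be $\mathbf p$ with its $j$th entry replaced by a fixed point mass. Let $w_j=u+aF\mathbf p^{(j)}$, which is independent of $\sigma_j$. Apply Proposition 3.1 to the $2m$ pairs $(u,\sigma_j)$ and $(w_j,\sigma_j)$. Let $U'$ be the sum of the corresponding variables $U$.

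Assume that all $2m$ events $\mathcal E$ hold, and that (ii) holds. By Proposition 4.1(b), this fails with probability at most $84m\tau+2e^{-2r}\le85m\tau$. The lists in line 2 give $\operatorname{dist}(\mathbf p,\hat{\mathbf p})\le\tau$. So the loss $w$ in line 3 satisfies $\operatorname{osc}(w-w_j)\le a(\tau+1/m)\le2$. Proposition 3.1 now gives (i), and also
$$\pi_{\sigma_j}(w)(\mathcal Z\setminus\mathcal L_j)\le\tau\qquad\text{for all }j.\tag{9}$$
For (iii), note that adding a function of oscillation at most $8$ to a loss multiplies each Gibbs probability by at most $e^8$.

Suppose first that $a\hat V\le7$. Let $q_j'=\pi_{\sigma_j}(u+aF\hat{\mathbf q})$, so that $\hat q_j=q'_j|_{\mathcal L_j}$. The loss $u+aF\hat{\mathbf q}$ differs from $w$ by a function of oscillation at most $a\hat V$. So (9) gives $\operatorname{dist}(\mathbf q',\hat{\mathbf q})\le e^8\tau$. Apply Lemma B.1 with all sets equal to $\mathcal Z$ and $\xi=a(F\hat{\mathbf q}-F\mathbf q')$. It gives $\operatorname{dist}(\mathbf q',\mathbf q)\le ae^8\tau/4$.

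Suppose next that $aV\le7$. Let $q_j'=q_j|_{\mathcal L_j}$. The loss $u+aF\mathbf q$ differs from $w$ by a function of oscillation at most $a(V+\tau)\le8$. So (9) gives $\operatorname{dist}(\mathbf q',\mathbf q)\le e^8\tau$. Apply Lemma B.1 with the sets $\mathcal L_j$ and $\xi=a(F\mathbf q-F\mathbf q')$. It gives $\operatorname{dist}(\mathbf q',\hat{\mathbf q})\le ae^8\tau/4$.

In both cases $\operatorname{dist}(\mathbf q,\hat{\mathbf q})\le e^8\bar a\tau$, and so $|V-\hat V|\le e^8\bar a\tau+\tau$. Finally, $e^9\bar a\tau\le1/\bar a$ by (8). ∎

**Lemma B.3.** *Suppose all bisection runs in iteration $t$ are good. Let $v_t=v(a_t)$, computed at $u=u_{t-1}$. Then $a_t>0$, and*
$$a_tv_t\le6,\qquad a_t^{-2}\le v_t^2+4/\bar a^2.$$

*Proof.* In a good run, $a\hat V\le4$ implies $aV\le5$, and then $a\,v(a)\le6$. In the other direction, $a\,v(a)\le2$ implies $aV\le3$, and then $a\hat V\le4$. So the bisection maintains $a_-v(a_-)\le6$. It also maintains that either $a_+=\bar a$ or $a_+v(a_+)>2$.

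At the end, $a_+-a_t\le1/(2H\bar a)\le1/4$. If $a_+=\bar a$, then $a_t\ge\bar a/2$ and we are done. Otherwise $a_+>2$, because $v\le1$, and so $a_t\ge7a_+/8$. By Proposition 4.1(c),
$$v_t\ge\frac2{a_+}-\frac1{4\bar a}\ge\frac7{4a_+}\ge\frac1{a_t}.\qquad∎$$

#### B.2.2 Main Argument

**One iteration.** Let $\mathcal G_t$ be the event that all runs before the last run of iteration $t$ are good. Condition on the history up to that last run, and suppose $\mathcal G_t$ holds. The last run uses a fresh batch. Let $u^+$ be the result of the exact implicit step for this batch.

If the run is good, then $a_tV\le7$ by Lemmas B.3 and B.2(ii). Lemma B.2(iii) then gives $\|u_t-u^+\|_\infty\le2\bar aH\cdot e^9\bar a\tau$. In every case, $\|u_t-u^+\|_\infty\le2\bar aH$. Since $\Psi$ is $1$-Lipschitz for $\|\cdot\|_\infty$, Proposition 4.1(a) and (8) give
$$\begin{aligned}\mathbb E[\Psi(u_t)\mid\text{history}]&\le\Psi(u_{t-1})-2v_t^2+\frac1{r\bar a^2}+2\bar aH(e^9\bar a+85m)\tau\\&\le\Psi(u_{t-1})-2v_t^2+\frac1{\bar a^2}.\end{aligned}$$

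**Summing over iterations.** Put $Y_0=\Psi(0)$ and
$$Y_t=\mathbf 1_{\mathcal G_t}\Big(\Psi(u_t)+2\sum_{i\le t}v_i^2\Big).$$
Each $u_t$ has the form $F\nu$ with $\nu\ge0$, so $\Psi(u_t)\ge-\min u_t\ge0$. The events $\mathcal G_t$ decrease with $t$. Hence $\mathbb EY_t\le\mathbb EY_{t-1}+\bar a^{-2}$, and $\mathbb EY_N\le B+N/\bar a^2=2B$.

By Markov's inequality, Lemma B.2 and (8), each of the following holds with probability at least $7/8$:

- $Y_N\le16B$.
- All $N(J+1)$ runs are good.
- The sum of the variables $U'$ over all runs is at most $16emN(J+1)$.

Assume all three. The last two give the stated numbers of rounds and calls.

**Bounding the gap.** Let $A=\sum_ta_t$. By (4), $A\operatorname{gap}_F(\bar\mu)\le\Psi(u_N)\le16B$. By Lemma B.3,
$$\sum_ta_t^{-2}\le8B+4N/\bar a^2=12B.$$
Hölder's inequality gives $N\le A^{2/3}(\sum_ta_t^{-2})^{1/3}$. Therefore $A\ge B\bar a^3/\sqrt{12}$, and $\operatorname{gap}_F(\bar\mu)\le16\sqrt{12}/\bar a^3\le56/\bar a^3$. ∎

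## C Minimax Games: Proof of Theorem 5.1

**Parameters.** Set
$$\bar a=\lceil(114M/\epsilon)^{1/3}\rceil,\qquad H=\max\{1,GD/M\},\qquad\ell=\lceil c_1\log(dH\bar a)\rceil,\qquad k=2d\ell.$$
Each cell has $\ell_1$ diameter $\Delta=dD2^{-\ell}$. We have $G\Delta/M\le dH2^{-\ell}$ and $B=O(k^2r)$. So a sufficiently large absolute constant $c_1$ ensures
$$B\bar a^3\,G\Delta\le M.\tag{10}$$

**The finite game.** For a cell $C_b$ that meets $\mathcal X$, let $x_b$ be the answer to the $x$-call with $\nu=0$ and perturbation $\sigma_{2b-\mathbf 1}$. This perturbation is maximal exactly on $C_b$, so $x_b\in\mathcal X\cap C_b$. The oracle is deterministic, so these points are fixed in advance. The algorithm computes each one only when it needs it. Define $y_{b'}$ in the same way.

Let $\mathcal Z\subseteq\{0,1\}^k$ be the set of pairs $z=(b,b')$ of cells that meet $\mathcal X$ and $\mathcal Y$ respectively. Write $x_z=x_b$ and $y_z=y_{b'}$, and put
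$$F(z,z')=\frac{f(x_z,y_{z'})-f(x_{z'},y_z)}{2M}.$$
This function is skew-symmetric and bounded by $H$. By (1), $\operatorname{osc}(F\mu_1-F\mu_2)\le1$ for point masses, and hence for all distributions. Any difference $\mu-\mu'$ equals $\operatorname{TV}(\mu,\mu')(\mu_1-\mu_2)$ for some distributions $\mu_1,\mu_2$. So (3) holds.

**The binary oracle.** Let $\nu\ge0$ have mass at most $B\bar a^3$, and let $\theta=(\theta^1,\theta^2)$. The objective $F\nu(z)-\langle\theta,z\rangle$ splits into a term in $b$ and a term in $b'$. The first is $\varphi(x_b)-\langle\theta^1,b\rangle$, where
$$\varphi(x)=\frac1{2M}\sum_{z'}\nu(z')f(x,y_{z'}).$$
By (10), $\varphi$ varies by at most $1/2$ on the part of $\mathcal X$ in any cell.

Use an $x$-call to find a minimizer $\hat x$ of $\varphi-\sigma_{\theta^1}$. Choose a cell $C_{\hat b}\ni\hat x$ with $\sigma_{\theta^1}(\hat x)=\langle\theta^1,\hat b\rangle$. For every cell $C_b$ that meets $\mathcal X$,
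$$\varphi(x_{\hat b})-\langle\theta^1,\hat b\rangle\le\varphi(\hat x)-\sigma_{\theta^1}(\hat x)+\tfrac12\le\varphi(x_b)-\langle\theta^1,b\rangle+\tfrac12.$$
A $y$-call handles the second term in the same way. So a binary oracle call, including its two representatives, costs four calls in two rounds.

**Accuracy.** Let $P$ and $Q$ be the laws of $x_z$ and $y_z$ under $z\sim\bar\mu$. On the event of Theorem 4.2, inequality (10) gives
$$\operatorname{gap}(P,Q)\le2M\operatorname{gap}_F(\bar\mu)+2G\Delta\le114M/\bar a^3\le\epsilon.$$

**Cost and confidence.** We have $\ell,r,J=O(\Lambda)$, $k=O(d\Lambda)$ and $B=O(d^2\Lambda^3)$. Therefore
$$NJr=O(d^2\Lambda^5\bar a^2),\qquad NJmk=O(d^3\Lambda^6\bar a^6).$$
Run $\lceil\log_2(1/\delta)\rceil$ independent copies in parallel, and stop any copy that would exceed the budgets of Theorem 4.2. Compute the exact gap of each output with two unperturbed calls and a round of evaluations. Return the best output. The failure probability is at most $\delta$. The function $f$ is evaluated only at pairs of oracle answers, which bounds the number of evaluations.

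If $\mathcal X,\mathcal Y\subseteq\{0,1\}^d$, take $\mathcal Z=\mathcal X\times\mathcal Y$ directly. All perturbations are then linear. ∎

**Remark C.1 (smooth perturbations).** Suppose we know a number $0<\iota\le D2^{-\ell}$ that is smaller than the $\ell_\infty$ distance from each domain to every cell that misses it. Such a number exists by compactness. In each univariate summand of $\sigma_\theta$, take the maximum over the intervals within distance $\iota/2$, and then mollify at radius $\iota/2$.

The resulting $C^\infty$ perturbation is at least $\sigma_\theta$. Its value at a point $x$ of the domain is at most $\langle\theta,\hat b\rangle$ for some cell $C_{\hat b}$ within $\ell_\infty$ distance $\iota$ of $x$, and this cell meets the domain. Each representative now lies within $\ell_\infty$ distance $\iota$ of its cell. So the proof above applies with $3\Delta$ in place of $\Delta$.

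## D Lower Bounds: Proof of Theorem 5.2

### D.1 Notation

Apart from $d,T,W$, the symbols introduced here are local to this appendix. Fix a $C^\infty$ bump $\chi(h)=\chi_0(\|h\|_2^2)$ with values in $[0,1]$, supported in the unit ball, and with $\chi(0)=1$. Its gradient and Hessian are bounded independently of $d$. The *bump of a ball* with center $z$ and radius $\varrho$ is $\chi((\cdot-z)/\varrho)$. All balls are closed, and $c'>0$ is a sufficiently small absolute constant.

In each part we construct a random game whose law does not depend on the algorithm. It therefore suffices to treat deterministic algorithms. As in other parallel lower bounds [21], the game has $K>T$ hidden layers, and we show that one layer is revealed per round.

Let $f^{(t)}$ be the game with only the first $t$ layers, so that $f=f^{(K)}$. The *hybrid run* answers round $t$ using $f^{(t)}$. We extend the algorithm arbitrarily, with the same rounds and width, to transcripts on which it is undefined. If every answer in the hybrid run is also the answer for $f$, then the hybrid run and the real run coincide.

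### D.2 Arbitrary Perturbations

**Construction.** Let $K\in\{T+1,T+2\}$ be odd. Put
$$\eta=\frac1{64KTW},\qquad n=(2TW)^{C_2},\qquad N=\lceil C_1K^3\log(Kn)\rceil.$$
Here $C_1$, and then $C_2$, are sufficiently large absolute integers.

By a volume argument, the unit ball contains $2^d$ disjoint balls of radius $1/10$. For large enough $C$, we can therefore give the $x$-player $N$ such balls and the $y$-player $Kn$ such balls. Let $\alpha(x)\in[0,1]^N$ be the vector of bumps of the $x$-player, so that $\langle\mathbf 1,\alpha(x)\rangle\le1$. Let $\phi_{ij}$, for $i\in[K]$ and $j\in[n]$, be the bumps of the $y$-player. We call the balls with first index $i$ *block $i$*. Given rows $A_{ij}\in[-2,2]^N$, define
$$f(x,y)=c'\Big(1-\langle\mathbf 1,\alpha(x)\rangle+\sum_{i,j}\phi_{ij}(y)\langle A_{ij},\alpha(x)\rangle\Big).$$
The bumps of each player have disjoint supports, so this game is standard.

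Let $v_1,\dots,v_K$ be independent and uniform in $\{\pm1\}^N$. Let $S$ be a sum of $K$ independent uniform signs, and put $\gamma=\mathbb E|S|/K\le1$. Hölder's inequality with $\mathbb ES^4\le3K^2$ gives $\gamma\ge(3K)^{-1/2}$. Let $\mathcal D$ be the law of $v_1-v_2$. The rows are chosen as follows.

- Every row of block $1$ equals $\gamma\mathbf 1-v_1$.
- In each block $i\ge2$, draw independent *background* rows $A^0_{ij}\sim\mathcal D$. Then choose a uniform index $j_i\in[n]$, and replace that row by the *planted* row $v_{i-1}-v_i$.

In $f^{(t)}$, the replacement is made only in blocks $i\le t$.

**The value is small.** Let $\omega_l=\mathbf 1[\sum_iv_i(l)>0]$. By symmetry, $\mathbb E\,\omega_l=1/2$ and $\mathbb E[\omega_lv_i(l)]=\gamma/2$. Condition on the indices $j_i$. For each row, the variables $\omega_lA_{ij}(l)$, $l\in[N]$, are then independent, have mean zero, and lie in $[-2,2]$.

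Hoeffding's inequality shows that, except with probability $e^{-N/8}+Kn\,e^{-N/(1536K^3)}\le1/16$,
$$\sum_l\omega_l\ge\frac N4,\qquad\sum_l\omega_lA_{ij}(l)\le\frac{N\gamma}{8K}\quad\text{for all }i,j.$$
Let $P^*$ be uniform on the centers of the balls with $\omega_l=1$. Then $f(P^*,y)\le c'\gamma/(2K)$ for every $y$. Hence
$$\min_xf(x,Q)\le\frac{c'\gamma}{2K}\qquad\text{for every }Q.\tag{11}$$

**The hybrid output is poor.** The output $P$ of the hybrid run is independent of $v_K$. Put $\bar\alpha=\mathbb E_{x\sim P}\,\alpha(x)$. With probability at least $1/2$, we have $\langle v_K,\bar\alpha\rangle\le0$. One row of block $1$ and the $K-1$ planted rows sum to $\gamma\mathbf 1-v_K$. Averaging over the centers of their balls gives
$$\max_yf(P,y)\ge c'\Big(1-\langle\mathbf 1,\bar\alpha\rangle+\frac{\gamma\langle\mathbf 1,\bar\alpha\rangle-\langle v_K,\bar\alpha\rangle}K\Big)\ge\frac{c'\gamma}K.\tag{12}$$
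It remains to show that the two runs coincide with probability at least $15/16$.

**Exposed rows.** Fix a query, a block $i\ge2$, and the background. We define when a pair $(j,b)$, consisting of a position and a possible row, is *exposed*.

For an evaluation or an $x$-call, the pair is exposed if a $y$-point of the query lies in ball $(i,j)$. For uniform $j$, this has probability at most $W/n$.

For a $y$-call, order the pairs (objective value, point) by the oracle's preference, which is a total order. Let $s_j(b)$ be the best such pair in ball $(i,j)$ when its row is $b$. It depends on no other row. Put $s^*=\max_js_j(A^0_{ij})$, which is attained at exactly one $j$. The pair $(j,b)$ is exposed if $s_j(A^0_{ij})=s^*$ or $s_j(b)>s^*$.

Suppose no planted pair of a block $i>t$ is exposed. Then the query has the same answer for $f^{(t)}$ and $f$. For an evaluation or an $x$-call, none of the relevant rows changes. For a $y$-call, the best point of each block and its value do not change, and neither does the objective outside the balls.

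**A typical background hides the planted rows.** Fix a $y$-call and a block, and let $(j,b)\sim\mathrm{Unif}[n]\times\mathcal D$. Among the finitely many possible values of $s_j(b)$, let $s_0$ be the largest with $\mathbb P_{j,b}(s_j(b)\ge s_0)>\eta$. The background rows are independent, so
$$\mathbb P_{A^0}(s^*<s_0)=\prod_{j=1}^n\big(1-\mathbb P_b(s_j(b)\ge s_0)\big)\le e^{-\eta n}.$$
Whenever $s^*\ge s_0$, the maximality of $s_0$ gives
$$\mathbb P_{j,b}(s_j(b)>s^*)\le\eta.\tag{13}$$

We now take a union bound over every query that the algorithm could make. Each row has at most $3^N$ possible values. The answer to an evaluation or an $x$-call depends on at most $W$ rows. If the answer to a $y$-call lies in a ball, it is determined by that ball and its row. Otherwise it is determined by the query alone.

So each query has at most $Z=2Kn3^{NW}$ possible answers. All queries of all hybrid runs therefore lie in a fixed set of size at most $TW\,Z^{TW}$. Since $N$ is logarithmic in $n$, a sufficiently large $C_2$ ensures
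$$K\,TW\,Z^{TW}e^{-\eta n}\le\frac1{32},\qquad\frac Wn\le\eta.$$
Thus, with probability at least $31/32$, the background satisfies (13) for all $y$-calls in this set and all blocks $i\ge2$.

**The runs coincide.** Fix such a background. The queries of hybrid round $t$ depend only on the $v_i$ and $j_i$ with $i<t$. For each $i>t$, the planted pair $(j_i,v_{i-1}-v_i)$ is independent of these variables and has law $\mathrm{Unif}[n]\times\mathcal D$. So a given query exposes it with probability at most $\max\{W/n,\,1/n+\eta\}\le2\eta$. Summing over queries and blocks gives at most $2\eta KTW=1/32$.

The runs therefore coincide with probability at least $15/16$. Together with (11) and (12), this shows that with probability at least $\frac12-\frac1{16}-\frac1{16}=\frac38$,
$$\operatorname{gap}(P,Q)\ge\frac{c'\gamma}{2K}\ge c\,T^{-3/2}.\qquad∎$$

### D.3 Linear Perturbations

We use a game in which the player with the higher level wins, in the spirit of [5]. The levels lie on nested spheres, so that each level hides all deeper ones from linear functions.

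**Geometry.** Let $K=T+1$, $\rho=(2K)^{-1/2}$ and $n=8(TW^2+1)$. For large enough $C$, we have $Kn\le2^{d-1}$.

Take a maximal $\rho$-separated subset of the unit sphere. At each of its points $z$, the tangent ball of radius $\rho/8$ contains $2^{d-1}$ vectors that are $\rho/16$-separated, by a volume argument. Lift each such vector $h$ to the sphere by $h\mapsto h+(1-\|h\|_2^2)^{1/2}z$. The lifted points are $\rho/16$-separated and lie within $\rho/4$ of $z$.

For every $z$, assign a different lifted point to each pair $(i,j)\in[K]\times[n]$. This gives disjoint $5\rho/4$-nets $\mathcal N_{ij}$ of the sphere, whose union is $\rho/16$-separated. For every unit vector $\theta$,
$$\max_{w\in\mathcal N_{ij}}\langle\theta,w\rangle\ge1-\tfrac{25}{32}\rho^2>1-\rho^2.\tag{14}$$

Put $R_i=\frac12(1-\rho^2)^i\in[\frac14,\frac12]$ and $\varrho=\rho/200$. For unit vectors $w,w'$,
$$\|R_iw-R_{i'}w'\|_2^2=(R_i-R_{i'})^2+R_iR_{i'}\|w-w'\|_2^2.$$
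So the points of all the sets $R_i\mathcal N_{ij}$ are $\rho/64$-separated. The balls of radius $\varrho$ around them are disjoint and lie in the unit ball.

**Construction.** Choose $j_1,\dots,j_K$ independently and uniformly from $[n]$. *Level $i$* consists of the balls centered at the points of $R_i\mathcal N_{ij_i}$. Let $\phi_i$ be the sum of their bumps, and define
$$f^{(t)}(x,y)=c'\varrho^2\Big(\sum_{i\le t}\phi_i(y)-\sum_{i\le t}\phi_i(x)+\sum_{i,i'\le t}\operatorname{sign}(i'-i)\,\phi_i(x)\phi_{i'}(y)\Big).$$
The supports are disjoint, and the factor $\varrho^2$ cancels the scale of the second derivatives. So $f=f^{(K)}$ is standard.

**Lemma D.1.** *Suppose all points of a query avoid the levels $t,\dots,K$. Then the query has the same answer for $f^{(t)}$ and $f$.*

*Proof.* For an evaluation, the two games agree near the queried pair. Both games are skew-symmetric, so it remains to consider an $x$-call. Let its perturbation be $\langle\sigma,x\rangle$.

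Let $y$ be an atom of the call, and put $\beta=\sum_{i<t}\phi_i(y)\ge0$. If $z$ is a center of a level $i\ge t$ and $\|h\|_2\le\varrho$, then
$$f(z+h,y)=c'\varrho^2\big(\beta-(1+\beta)\chi(h/\varrho)\big).\tag{15}$$
This value does not depend on $z$ or $i$.

Put $\theta=\sigma/\|\sigma\|_2$, or $\theta=-e_1$ if $\sigma=0$. By (14), some center $z'$ of level $t$ has $\langle\theta,z'\rangle>R_t(1-\rho^2)$. This exceeds $\langle\theta,z\rangle$ for every center $z$ of a level $i>t$. By (15), the oracle strictly prefers $z'+h$ to $z+h$. So the answer for $f$ avoids all levels $i>t$.

For each atom $y$, we have $f(\cdot,y)\le f^{(t)}(\cdot,y)$, with equality outside those levels. Hence the answer for $f$ also minimizes the objective for $f^{(t)}$. Every minimizer for $f^{(t)}$ is in turn a minimizer for $f$. So the lexicographically smallest minimizers agree. ∎

**Main argument.** The queries of hybrid round $t$ depend only on $j_1,\dots,j_{t-1}$. They involve at most $2W^2$ points. Each point lies in a ball of at most one pair $(i,j)$, so it lies in a level $i\ge t$ with probability at most $1/n$. By Lemma D.1, the two runs coincide except with probability $2TW^2/n$.

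The hybrid output $(P,Q)$ is independent of $j_K$. So $X=\int\phi_K\,dP+\int\phi_K\,dQ$ has mean at most $2/n$, and $X\le1$ except with probability $2/n$.

Let $z$ be a center of level $K$. For every $x$, we have $f(x,z)=c'\varrho^2(1-\phi_K(x))$. Therefore, with probability at least $1-2(TW^2+1)/n=3/4$,
$$\operatorname{gap}(P,Q)\ge f(P,z)-f(z,Q)=c'\varrho^2(2-X)\ge c'\varrho^2\ge c/T.\qquad∎$$
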